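# The Price of the Scale Ratio in Quantum Sparsification with a Common Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsification speeds up regression by replacing $m$ samples in dimension $n$ with a small weighted subset. For $(L,\theta,c)$-proper losses, the construction of Jambulapati et al. (2024) and the quantum algorithm of Liu and Ji (2025) preserve objective values in a range $[s_{\min},s_{\max}]$. Both pay a factor $\log(s_{\max}/s_{\min})$ in size and time. We determine how far this factor can be reduced when all samples share the same loss. At accuracy $\epsilon$, and up to polylogarithmic factors in $m/\epsilon$, the correct factor in the size is
$$\Gamma=\min\bigl\{\log\log(s_{\max}/s_{\min}),\ \epsilon^{-1/\theta}\bigr\}^{\max\{1-2\theta,\,0\}}.$$
We give a quantum algorithm that finds a sparsifier with $\widetilde O(n\Gamma/\epsilon^2)$ rows using $\widetilde O(\sqrt{mn\Gamma}/\epsilon)$ row queries. For all fixed $L>1>c>0$ and $\theta\in(0,1]$, we construct one proper loss for which both bounds are nearly optimal, provided that $n=\Omega(\log^2(1/\epsilon))$ and $m\ge n\Gamma/\epsilon^2$. Thus the range restriction can be removed at polylogarithmic cost when $\theta\ge1/2$, while for $\theta<1/2$ removing it raises the worst-case size to $\widetilde\Theta(n/\epsilon^{1/\theta})$. At constant accuracy, we also determine the size and query complexity, up to polylogarithmic factors, for each individual even monotone loss of polynomial growth.

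## 1 Introduction

Regression problems often have far more samples than parameters, and row sampling is a standard way to exploit this. Its theory covers least squares (Spielman and Srivastava, 2011), $\ell_p$ losses (Bourgain et al., 1989; Cohen and Peng, 2015), and robust losses such as those of Huber and Tukey (Clarkson et al., 2019; Musco et al., 2022). Jambulapati et al. (2024) showed that a nearly linear number of rows suffices for every family of losses satisfying two growth conditions.

Quantum algorithms can find such samples without reading the whole input. Apers and de Wolf (2022) showed this for graphs and Apers and Gribling (2023) for matrices, and Song et al. (2023) derived algorithms for least squares. Liu and Ji (2025) then gave a quantum algorithm for the whole class of Jambulapati et al.

The general results hold only for objective values in a prescribed range, and their cost is proportional to the number of dyadic scales in that range. Jambulapati et al. (2024, Section 1.3.1) remove this dependence for homogeneous losses and the Huber loss. They explain that some dependence should be expected in general, because the losses may behave independently at different scales. In ordinary regression, however, every sample has the same loss. This leads to the following question.

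> *How many rows and quantum queries does the scale ratio cost when the loss is common to all samples?*

We consider the generalized linear model (GLM)
$$F(x)=\sum_{i=1}^m f(\langle a_i,x\rangle),\tag{1}$$
where $a_1,\dots,a_m$ are the rows of $A\in\mathbb R^{m\times n}$ and $f:\mathbb R\to\mathbb R_+$. A response vector can be included as an extra column of $A$.

**Definition 1 (GLM Sparsification).** A vector $w\in\mathbb R_+^m$ is an *$\epsilon$-sparsifier over $[s_{\min},s_{\max}]$* if
$$\Bigl|\sum_i w_if(\langle a_i,x\rangle)-F(x)\Bigr|\le\epsilon F(x)\quad\text{whenever } s_{\min}\le F(x)\le s_{\max}.$$
Its *size* is its number of nonzero entries. It is *global* if the inequality holds for all $x$.

### 1.1 Our results

We use the class of losses of Jambulapati et al., in the terminology of Liu and Ji.

**Definition 2 (Proper Losses).** Let $L,\theta,c>0$. A loss $f\not\equiv0$ is *$(L,\theta,c)$-proper* if $h=\sqrt f$ satisfies, for all $y,y'\in\mathbb R$ and $\lambda\ge1$,
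$$|h(y)-h(y')|\le L\,h(y-y')\qquad\text{and}\qquad h(\lambda y)\ge c\lambda^\theta h(y).$$

These conditions force $L\ge1$, $c\le1$ and $\theta\le1$. Put $\ell=\max\{4,\log\log(s_{\max}/s_{\min})\}$, with $\ell=\infty$ for global sparsifiers, and define
$$\Gamma=\Gamma_\theta(\ell,\epsilon)=\min\{\ell,\epsilon^{-1/\theta}\}^{\max\{1-2\theta,0\}}.\tag{2}$$

**Theorem 3 (Informal, see Theorems 12 and 14).** *For a common $(L,\theta,c)$-proper loss and rows with at most $r$ nonzero entries, an $\epsilon$-sparsifier of size $\widetilde O(n\Gamma/\epsilon^2)$ can be found with $\widetilde O(\sqrt{mn\Gamma}/\epsilon)$ quantum row queries, in time $\widetilde O(r\sqrt{mn\Gamma}/\epsilon+n^\omega)$. If $L>1>c$, $n=\Omega(\log^2(1/\epsilon))$ and $m\ge n\Gamma/\epsilon^2$, then the size and the number of queries are optimal in the worst case, up to polylogarithmic factors.*

The threshold $\theta=1/2$ corresponds to linear growth of $f$. At or above it, the scale ratio is irrelevant. Below it, the dependence is exponentially weaker than in previous bounds, but it cannot be removed. It becomes visible only for very wide ranges. For example, $\operatorname{poly}(m)$ dyadic scales still give $\Gamma=\widetilde O(1)$, although the previous size bound can then exceed $m$.

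Properness also limits $f$ to quadratic growth. Our second result gives the cost of exceeding this limit, separately for each monotone loss.

**Definition 4 (Monotone Losses).** Let $p\ge2$. A continuous even loss $f\not\equiv0$ is *monotone of order $p$* if $f(0)=0$ and $f(y)\le f(\lambda y)\le\lambda^pf(y)$ for all $y$ and all $\lambda\ge1$. Its *excess growth* is
$$\kappa_f(n)=\sup\Bigl\{\frac{f(\lambda y)}{\lambda^2f(y)}:\ y>0,\ 1\le\lambda\le\sqrt n\Bigr\}.$$

**Theorem 5 (Informal, see Theorems 12 and 15).** *Let $f$ be monotone of fixed order, let $\epsilon\le 1/2$ be constant, and let $m\ge n\kappa_f(n)$. In the worst case over $A$, global sparsifiers have optimal size $\widetilde\Theta(n\kappa_f(n))$, and finding one takes $\widetilde\Theta(\sqrt{mn\kappa_f(n)})$ quantum row queries.*

**Table 1.** Bounds for a common proper loss, omitting polylogarithmic factors in $m/\epsilon$. The last three rows are tight under the hypotheses of Theorem 14.

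| Setting | Size | Quantum row queries |
|---|---|---|
| Previous (Jambulapati et al.; Liu and Ji) | $2^\ell\,n/\epsilon^2$ | $2^\ell\sqrt{mn}/\epsilon$ |
| $\theta\ge1/2$, any range | $n/\epsilon^2$ | $\sqrt{mn}/\epsilon$ |
| $\theta<1/2$, $\ell\le\epsilon^{-1/\theta}$ | $\ell^{1-2\theta}\,n/\epsilon^2$ | $\ell^{1/2-\theta}\sqrt{mn}/\epsilon$ |
| $\theta<1/2$, $\epsilon^{-1/\theta}\le\ell\le\infty$ | $n/\epsilon^{1/\theta}$ | $\sqrt{mn}/\epsilon^{1/(2\theta)}$ |

The previous bounds in Table 1 allow a different loss for each row, and ours do not. Our lower bounds concern constructing sparsifiers. We do not claim them for minimizing $F$.

The closest earlier lower bounds do not involve the scale ratio. They are the $\widetilde\Omega(\sqrt{mn}/\epsilon)$ query bound for graphs (Apers and de Wolf, 2022) and size bounds for $\ell_p$ losses (Bourgain et al., 1989; Li et al., 2021). For general losses of order $p$, Musco et al. (2022) bound the total sensitivity by $\widetilde O(n^{p/2})$ and obtain sampling bounds of order $n^{p/2+1}$. Theorem 5 gives $n\kappa_f(n)\le n^{p/2}$, with a matching lower bound for each monotone loss.

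### 1.2 Techniques

**A loss that stores tests at different scales.** Start with $|y|^{2\theta}$ and place about $P$ optional bumps in each interval $[2^o,2^{o+1}]$. Properness allows bumps of relative height about $P^{-\theta}$. In $2^P$ consecutive intervals, one loss can display every subset of the bumps, so $P$ can be as large as about $\ell$.

We then choose $D$ rows in polylogarithmic dimension so that a random $x$ hashes them into $P$ bins. Dropping half of the rows creates a total imbalance of about $\sqrt{PD}$ across the bins. At some scale, the bumps match the signs of this imbalance. Accuracy $\epsilon$ therefore forces $P^{-\theta}\sqrt{PD}\lesssim\epsilon D$, that is, $D\gtrsim P^{1-2\theta}/\epsilon^2$.

**Spanning depths.** Liu and Ji compute leverage scores at every scale of the loss. We use a score that depends only on $A$: how small a random subset can be and still express the row with small coefficients.

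This builds on the spanner packings of Koutis and Xu (2016) and on the use of random subsets by Clarkson et al. (2019) and Musco et al. (2022). Our spanners are approximate volumetric spanners (Hazan and Karnin, 2016). We compute them by the iteration of Cohen et al. (2019), and we count unspanned rows as in Clarkson (1995).

**Separating the data from the loss.** We use chaining in the style of Bourgain et al. (1989) and Jambulapati et al. (2024). At relative resolution $\rho$, the data contribute entropy proportional to $\rho^{-2}$, by a variant of Maurey's sampling argument. The shape of the loss contributes $\widetilde O(\min\{\ell,\rho^{-1/\theta}\})$, since we can either name its scale or describe it directly. The value $\theta=1/2$ is the familiar threshold for Hölder classes in empirical process theory (Dudley, 1999). Maximizing $\rho^2\min\{\ell,\rho^{-1/\theta}\}$ over $\rho\in[\epsilon,1]$ gives $\Gamma$.

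## 2 Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$ and $u_+=\max\{u,0\}$, and $\log$ has base two. The matrix $A_B$ consists of the rows indexed by $B$. We assume $m\ge\max\{n,2\}$ and $\epsilon\le1/2$, and put $\Lambda=\log(m/\epsilon)$.

The symbols $\widetilde O$ and $\widetilde\Omega$ hide factors $\Lambda^{O(1)}$. Constants, including this exponent, may depend on $L,\theta,c,p$, but never on the range. High probability means $1-O(1/m)$, and $\omega$ is the matrix multiplication exponent.

**Quantum computational model.** We use the model of Liu and Ji, with quantum-read, classical-write memory. Arithmetic on real numbers is exact and has unit cost. A row query returns $a_i$, may be made in superposition, and takes time $\widetilde O(r)$. We use two standard tools (Apers and de Wolf, 2022, Claims 1 and 2).

- All $s\ge1$ marked elements of $[m]$ can be listed with $\widetilde O(\sqrt{ms})$ membership tests and other operations.
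- Query access to a uniformly random string can be simulated with polylogarithmic overhead, without changing the output distribution.

The second tool lets us use random subsets of $[m]$ without writing them down.

**Quantum spectral approximation.** For a matrix $C$ with $n$ columns, define
$$\tau_C(a)=\min\{\|u\|_2^2:C^\top u=a\}\in[0,\infty].$$
Equivalently, $\tau_C(a)$ is the least $\tau$ with $aa^\top\preceq\tau\,C^\top C$. Its values on the rows of $C$ are the leverage scores. They are at most $1$ and sum to at most $n$.

**Theorem 6 (Apers and Gribling, 2023, Theorem 3.1, at constant accuracy).** *Given row queries to $M\in\mathbb R^{m\times n}$ with row sparsity $r$, a quantum algorithm finds with high probability a matrix $C$ with $\widetilde O(n)$ rows and $C^\top C\preceq M^\top M\preceq2C^\top C$. It uses $\widetilde O(\sqrt{mn})$ row queries and time $\widetilde O(r\sqrt{mn}+n^\omega)$.*

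Given any explicit $C$ with $\widetilde O(n)$ rows, one can build in time $\widetilde O(n^\omega)$ an estimator $\widetilde\tau_C$ that is evaluated in time $\widetilde O(r)$ and satisfies $\tau_C(a_i)\le\widetilde\tau_C(a_i)\le2\tau_C(a_i)$ for all $i$. A random vector in $\ker C$ detects the value $\infty$, and a Johnson–Lindenstrauss projection of $(C^\top)^+$ estimates the finite values (Spielman and Srivastava, 2011). By repetition, we take each of these subroutines to fail with probability at most $m^{-10}$.

## 3 Quantum Algorithm for Spanning Depths

This section constructs the sampling scores. It does not involve the loss.

### 3.1 Spanners and covers

Fix $\alpha=32\lceil\log 4m\rceil$.

**Definition 7 (Covers).** A set $B\subseteq[m]$ *spans* row $j$ if $\tau_{A_B}(a_j)\le\alpha$. A set $U\subseteq[m]$ is *$(q,N)$-covered* if there is a nonempty list of at most $2m$ sets such that:

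1. each set has at most $N$ elements and spans every row in $U$;
2. each $i\in[m]$ belongs to at most a fraction $q$ of the sets.

By averaging, for every $x$ some set $B$ in the list satisfies
$$\sum_{i\in B}f(\langle a_i,x\rangle)\le qF(x).\tag{3}$$
Thus the rows in $U$ can always be reconstructed from rows that carry little of the total loss.

### 3.2 Quantum algorithm for the depths

The subroutine $\mathsf{Spanner}(R)$, given in Lemma 16, finds $\widetilde O(n)$ elements of $R$ that span all of $R$.

> **Algorithm 1: $\mathsf{Depths}(A)$**
>
> 1. Set $k_{\max}=\lceil\log m\rceil$ and $T_0=\lceil4\log m\rceil$.
> 2. Independently for each $k\in[k_{\max}]$ and $b\in[T_0]$, let $R$ contain each index independently with probability $2^{-k}$. Compute $B_{k,b}=\mathsf{Spanner}(R)$ and store the estimator $\widetilde\tau_{k,b}$ for $A_{B_{k,b}}$.
> 3. On query $j$, return the largest $k$ such that $\widetilde\tau_{k,b}(a_j)\le\alpha$ for all $b$, or $0$ if there is none. Call this number the *depth* $k(j)$.

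**Theorem 8 (Quantum Spanning Depths).** *Algorithm 1 uses $\widetilde O(\sqrt{mn})$ row queries and time $\widetilde O(r\sqrt{mn}+n^\omega)$. Each subsequent depth query takes $O(1)$ row queries and time $\widetilde O(r)$. With high probability:*

1. *$\sum_j2^{-k(j)}=\widetilde O(n)$;*
2. *for every $k\ge1$, the set $U_k=\{j:k(j)=k\}$ is $(6T_02^{-k},N)$-covered, where $N=O(n\log^3m)$.*

The proof is in Appendix A.

## 4 Quantum Algorithm for GLM Sparsification with a Common Loss

We first isolate the properties of the loss that sampling needs. We then state the algorithm and its consequences.

### 4.1 Tame losses

For $v>0$, define the *layer*
$$\phi_v(y)=\min\{1,(f(y)/v-1)_+\}.$$
Since $v\phi_v=\min\{f,2v\}-\min\{f,v\}$, we have $f=\sum_{v\in2^{\mathbb Z}}v\phi_v$. A *step function with $M$ breakpoints* is a function that is constant on each of the $M+1$ open intervals they determine.

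**Definition 9 (Tame Losses).** Let $\kappa\ge1$ and $\zeta\ge0$. A loss with $f(0)=0$ is *$(\kappa,\theta,\zeta)$-tame* if, for every $v$ with $\phi_v\not\equiv0$ and every $\rho\in\{1,\frac12,\frac14,\dots\}$, there are $t>0$ and a step function $\psi$ such that:

- **(T1)** $|\phi_v(y)-\phi_v(y')|\le\rho$ whenever $|y-y'|\le t$;
- **(T2)** $\rho^2\min\{1,y^2/t^2\}\le\kappa f(y)/v+\zeta$ for all $y$;
- **(T3)** $\psi$ has $O(\rho^{-1/\theta})$ breakpoints, takes values in $\rho\mathbb Z\cap[0,1]$, and satisfies $\|\psi-\phi_v\|_\infty\le2\rho$.

**Proposition 10.** *An $(L,\theta,c)$-proper loss is $(36L^4/c^2,\theta,0)$-tame. If $c=1$, it is also $(36L^4,1,0)$-tame. A monotone loss of order $p$ is $(4p^2\kappa_f(4p^2/\zeta),1,\zeta)$-tame for every $\zeta\in(0,1]$.*

**Lemma 11 (Sampling a Covered Set).** *Let $U$ be $(q,N)$-covered with $q\ge1/m$, and let $f$ be $(\kappa,\theta,\zeta)$-tame with $\zeta\le1/(16\alpha N)$. Let $\xi_j$, $j\in U$, be independent Bernoulli variables with common mean*
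$$\pi\ge\min\{1,\ C\Lambda^Cq\kappa\,\Gamma_\theta(\ell,\epsilon)/\epsilon^2\},$$
*where $C$ is a sufficiently large constant. With probability $1-O(m^{-2})$, every $x$ with $F(x)\in[s_{\min},s_{\max}]$ satisfies*
$$\Bigl|\sum_{j\in U}(\xi_j/\pi-1)f(\langle a_j,x\rangle)\Bigr|\le\epsilon F(x).$$

### 4.2 Quantum algorithm for GLM sparsification

The algorithm never evaluates $f$. The loss and the range enter only through an oversampling factor $H\ge1$, which we take to be a power of two.

> **Algorithm 2: $\mathsf{Sparsify}(A,H)$**
>
> 1. Run $\mathsf{Depths}(A)$.
> 2. Mark each $j$ independently with probability $\pi_j=\min\{1,H2^{-k(j)}\}$.
> 3. List the marked rows by quantum search, and give each marked row $j$ the weight $1/\pi_j$.

**Theorem 12 (Quantum Sparsification with a Common Loss).** *Let $F$ be as in (1). For a suitable $H$, Algorithm 2 returns with high probability:*

1. *an $\epsilon$-sparsifier over a given range, if $f$ is $(L,\theta,c)$-proper. In this case put $S=n\Gamma_\theta(\ell,\epsilon)/\epsilon^2$, or $S=n/\epsilon^2$ if $c=1$;*
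2. *a global $\epsilon$-sparsifier, if $f$ is monotone of order $p$. In this case put $S=n\kappa_f(n)/\epsilon^2$.*

*The sparsifier has size $\widetilde O(S)$. The algorithm uses $\widetilde O(\sqrt{mS})$ row queries and time $\widetilde O(r\sqrt{mS}+n^\omega)$.*

Appendix B proves Proposition 10, Lemma 11 and Theorem 12.

### 4.3 Applications

For $p>2$, the losses $|y|^p$, $y^2+|y|^p$ and $\min\{|y|^p,1\}$ all have $\kappa_f(n)=n^{p/2-1}$. They can therefore be sparsified with $\widetilde O(\sqrt m\,n^{p/4}/\epsilon)$ row queries. The losses $y^2\log(2+|y|)$ and $\min\{y^2,1\}$ are not proper, but they have $\kappa_f(n)=\widetilde O(1)$, so $\widetilde O(\sqrt{mn}/\epsilon)$ queries suffice.

Global sparsifiers reduce regression problems without any estimate of the optimal value.

**Corollary 13 (Regularized Regression).** *Let $f$ be proper or monotone of order $p$, let $g\ge0$ be a known regularizer, and let $S$ be as in Theorem 12 with $\ell=\infty$. Within the resources of that theorem, minimizing $g(x)+\sum_if(\langle a_i,x\rangle-b_i)$ reduces with high probability to a weighted instance with $\widetilde O(S)$ rows. The reduction loses a factor $1+\epsilon$ in the approximation ratio.*

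*Proof.* Sparsify $[A,b]$ globally with accuracy $\epsilon/3$ and evaluate at $(x,-1)$. Adding $g\ge0$ preserves the relative error, and $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. ∎

The corollary does not bound the time needed to solve the reduced instance, which may be nonconvex.

## 5 Lower Bounds for GLM Sparsification

The all-ones vector is a sparsifier and requires no queries. In query lower bounds we therefore call a sparsifier *nontrivial* if its size is at most $m/12$.

### 5.1 A proper loss that is hard across scales

Fix $\theta,\delta\in(0,1]$. Enumerate the pairs $(P,d)$ with $P$ prime and $d\ge2$ an integer. Give each pair in turn the next $2^P$ integers $o\ge0$, one for each subset $T\subseteq\mathbb Z_P$. If $o$ corresponds to $(P,d,T)$, put $G=dP$ and
$$Z_o=\Bigl\{1+\frac j{2G}:0\le j\le2G\Bigr\}\setminus\Bigl\{1+\frac jG:1\le j\le G-1,\ j\bmod P\in T\Bigr\}.$$
Define $f_{\theta,\delta}(y)=|y|^{2\theta}$ for $|y|<1$, and
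$$f_{\theta,\delta}(y)=|y|^{2\theta}+\delta\,4^{o\theta}\operatorname{dist}(2^{-o}|y|,Z_o)^\theta\qquad\text{for }2^o\le|y|<2^{o+1}.\tag{4}$$
This loss does not depend on $m$, $n$, $\epsilon$ or the range. It is within a factor $1+\delta$ of the homogeneous loss $|y|^{2\theta}$.

**Theorem 14 (The Price of the Scale Ratio).** *The loss $f_{\theta,\delta}$ is $(1+\delta,\theta,1/(1+\delta))$-proper. There is a constant $C=C(\theta)$ with the following property. Let $\ell\in[4,\infty]$, $\epsilon\le1/2$, $n\ge C\log^2(1/\epsilon)$ and $m\ge n\Gamma/\epsilon^2$, where $\Gamma=\Gamma_\theta(\ell,\epsilon)$. Then there is a range with $\log\log(s_{\max}/s_{\min})\le\ell$ over which, for this loss:*

1. *for some $m\times n$ matrix, every $\epsilon$-sparsifier has size $\widetilde\Omega(n\Gamma/\epsilon^2)$;*
2. *every quantum algorithm that finds a nontrivial $\epsilon$-sparsifier with probability at least $2/3$ on all $m\times n$ inputs makes $\widetilde\Omega(\sqrt{mn\Gamma}/\epsilon)$ row queries.*

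Taking $\delta$ small covers every $L>1>c$. The condition $c<1$ is needed, by the case $c=1$ of Theorem 12.

### 5.2 A lower bound for each monotone loss

**Theorem 15 (The Price of Excess Growth).** *Let $f$ be monotone of order $p$, and let $m\ge n\kappa_f(n)$. For some $m\times n$ matrix, every global $\frac12$-sparsifier has size $\widetilde\Omega(n\kappa_f(n))$. Finding a nontrivial global $\frac12$-sparsifier with probability at least $2/3$ requires $\widetilde\Omega(\sqrt{mn\kappa_f(n)})$ quantum row queries in the worst case.*

Both theorems are proved in Appendix C.

## A Proof of Theorem 8

### A.1 Quantum subroutine

**Lemma 16.** *Given membership queries to $R\subseteq[m]$, there is a quantum algorithm $\mathsf{Spanner}(R)$ that always returns a subset $B\subseteq R$ of size at most $N_0=O(n\log^2m)$. With probability $1-O(m^{-9})$, it satisfies $\tau_{A_B}(a_i)\le\alpha/2$ for all $i\in R$. The algorithm uses $\widetilde O(\sqrt{mn})$ queries and time $\widetilde O(r\sqrt{mn}+n^\omega)$.*

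*Proof.* Ignore zero rows, and give weight zero to all rows outside $R$. Put $T=\lceil\log4m\rceil$ and $w_i^{(0)}=1/m$ for $i\in R$. For $l=0,\dots,T-1$, let $W_l=\operatorname{diag}(w^{(l)})$, apply Theorem 6 to $W_l^{1/2}A$ to obtain $C_l$, and define
$$w_i^{(l+1)}=w_i^{(l)}\,\widetilde\tau_{C_l}(a_i).$$
All weights of row $i$ can be computed from $a_i$ and the stored estimators in time $\widetilde O(r)$.

The new weight is between one and four times the leverage score of row $i$ in $W_l^{1/2}A$. Hence $w_i^{(l)}\le4$ and $\|w^{(l)}\|_1\le4n$ for every $l$. In particular,
$$\prod_{l<T}\widetilde\tau_{C_l}(a_i)=w_i^{(T)}/w_i^{(0)}\le4m\le2^T,$$
so some factor is at most $2$. With $\bar w=\sum_{l<T}w^{(l)}$ and $\bar W=\operatorname{diag}(\bar w)$, this gives
$$a_ia_i^\top\preceq2A^\top\bar WA\qquad(i\in R).\tag{5}$$

By (5), the leverage scores of $\bar W^{1/2}A$ are at most $2\bar w_i$. Include each $i\in R$ in $B$ independently with probability $p_i$, equal to $\min\{1,C\bar w_i\log m\}$ rounded up to a power of two. For large $C$, the scalar and matrix Chernoff bounds show that, with probability $1-m^{-10}$, we have $|B|=O(nT\log m)$ and
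$$\tfrac12A^\top\bar WA\preceq\sum_{i\in B}\frac{\bar w_i}{p_i}a_ia_i^\top\preceq4T\,A_B^\top A_B.$$
The last step uses $\bar w_i/p_i\le4T$. Together with (5), this yields $\tau_{A_B}(a_i)\le16T=\alpha/2$.

List $B$ by quantum search. If the size or time bound is exceeded, return the empty set. ∎

### A.2 Proof of Theorem 8

Algorithm 1 makes $O(\log^2m)$ calls to Lemma 16, which gives the resource bounds. With high probability, all these calls and all estimators succeed.

**Step 1: The sum of the scores.** For $B\subseteq[m]$, let $V(B)=\{j:\tau_{A_B}(a_j)>\alpha/2\}$. A random set $R$ of rate $2^{-k}$ avoids $V(B)$ with probability at most $\exp(-2^{-k}|V(B)|)$. There are at most $(m+1)^{N_0}$ sets $B$ of size at most $N_0$. So, with probability $1-m^{-10}$, every such $B$ with $R\cap V(B)=\emptyset$ satisfies
$$|V(B)|\le2^k(N_0+10)\ln(m+1).$$
This applies to $B=\mathsf{Spanner}(R)$.

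A row of depth $k<k_{\max}$ lies in $V(B_{k+1,b})$ for some $b$. Hence there are $\widetilde O(n2^k)$ rows of depth $k$. For $k=k_{\max}$, the same bound follows from $m\le2^{k_{\max}}$. Summing over $k$ proves item 1.

**Step 2: The covers.** Let $\mathcal D_k$ be the distribution of $\mathsf{Spanner}(R)$ for a random $R$ of rate $2^{-k}$. Call $j$ *$k$-good* if a draw from $\mathcal D_k$ spans it with probability at least $1/2$. A row that is not $k$-good is spanned by all $T_0$ draws with probability at most $m^{-4}$. Thus, with high probability, every row in every $U_k$, $k\ge1$, is $k$-good.

It remains to show that the set of $k$-good rows has a cover. Form $2^k\le2m$ independent sets, each the union of $T_0$ fresh draws from $\mathcal D_k$. Each has size at most $N=T_0N_0$. With probability at least $1-2m^{-2}$, all of them span all $k$-good rows.

Since $\mathsf{Spanner}(R)\subseteq R$, a given index belongs to each set with probability at most $T_02^{-k}$. By the Chernoff bound, it belongs to more than $6T_0$ of them with probability at most $2^{-6T_0}$. A union bound shows that the required list exists. ∎

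## B Proof of Theorem 12

### B.1 Proof of Proposition 10

**Proper losses.** Lower homogeneity gives $h(0)=0$ and $h(y)\to0$ as $y\to0$. The first condition of Definition 2 then shows that $h$ is continuous. By telescoping, it also gives
$$h(\pm ky)\le kLh(y)\qquad(k=1,2,\dots).\tag{6}$$

Since $h$ is unbounded, there is a point $u$ of least absolute value with $h(u)=\rho\sqrt v/(3L)$. Put $t=|u|>0$. If $|y-y'|\le t$, then $|h(y)-h(y')|\le\rho\sqrt v/3$. As a function of $h$, the layer $\phi_v$ is $(3/\sqrt v)$-Lipschitz. This proves (T1).

For $y\ne0$, take $k=\lceil t/|y|\rceil\le2\max\{1,t/|y|\}$. Lower homogeneity and (6) give $c\,h(u)\le kLh(y)$. Therefore
$$h(y)\ge\frac{c\rho\sqrt v}{6L^2}\min\{1,|y|/t\}.$$
Squaring proves (T2).

For $|y|\ge t$, lower homogeneity and (6) with $k=1$ give $h(y)\ge(c/L)(|y|/t)^\theta h(u)$. Hence $\phi_v(y)=1$ whenever $|y|\ge t(5L^2/(c\rho))^{1/\theta}$. Cut the remaining interval into pieces of length at most $t$. On each piece, round one value of $\phi_v$ down to a multiple of $\rho$. By (T1), this proves (T3).

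If $c=1$, then $\phi_v$ is monotone on each half-line. We can then use $\psi=\rho\lfloor\phi_v/\rho\rfloor$, which has at most $2/\rho$ breakpoints.

**Monotone losses.** The choice $\psi=\rho\lfloor\phi_v/\rho\rfloor$ again proves (T3). Since $\phi_v\not\equiv0$, there is $s>0$ with $f(s)=v$. The function $\ln f(y)$ is $p$-Lipschitz in $\ln y$, so $f'(y)\le pf(y)/y$ for almost all $y>0$. The layer varies only where $|y|\ge s$ and $f(y)\le2v$, so it is $(2p/s)$-Lipschitz. Thus (T1) holds with $t=\rho s/(2p)$.

The left side of (T2) is at most $4p^2\min\{1,y^2/s^2\}$. There are three cases.

- If $|y|\le s\sqrt\zeta/(2p)$, this is at most $\zeta$.
- If $|y|\ge s$, it is at most $4p^2f(y)/v$.
- Otherwise, Definition 4 with $\lambda=s/|y|$ gives $y^2/s^2\le\kappa_f(4p^2/\zeta)f(y)/v$.

This proves (T2). ∎

### B.2 Sparse descriptions

Suppose that $B$ spans every row in $U$. For each $j\in U$, fix $u_j\in\mathbb R^B$ with $a_j=A_B^\top u_j$ and $\|u_j\|_2^2\le\alpha$. These vectors do not depend on $x$. Let $J$ be the least odd integer with $J\ge\log4m$.

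**Lemma 17.** *Let $y=Ax$, $t>0$ and $D=\sum_{i\in B}\min\{1,y_i^2/t^2\}$. There are $z^1,\dots,z^J\in\mathbb R^B$, with at most $32\alpha JD$ nonzero entries in total, such that $\hat y_j=\operatorname{median}_l\langle u_j,z^l\rangle$ satisfies $|\hat y_j-y_j|\le t$ for all $j\in U$.*

*Proof.* Let $p_i=\min\{1,16\alpha y_i^2/t^2\}$. Independently for $i\in B$, put $z_i=y_i/p_i$ with probability $p_i$, and $z_i=0$ otherwise. Then $\langle u_j,z\rangle$ has mean $y_j$ and variance at most $\|u_j\|_2^2t^2/(16\alpha)\le t^2/16$. By Chebyshev's inequality, it differs from $y_j$ by more than $t$ with probability at most $1/16$.

Take $J$ independent copies. For each $j$, the median fails with probability at most $2^J16^{-J/2}\le1/(4m)$. By Markov's inequality, the support bound fails with probability at most $1/2$. So all requirements hold together with positive probability. ∎

We also use the standard bound for hyperplane arrangements: $K$ affine functions of $d$ real variables realize at most $\sum_{i\le d}2^i\binom Ki\le(2K+1)^d$ sign patterns in $\{-,0,+\}^K$.

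### B.3 Proof of Lemma 11

Assume $\pi<1$. Consider $x$ in the range with $F(x)>0$, since otherwise all terms vanish. Put $y=Ax$, let $\Phi$ be the least power of two with $\Phi\ge F(x)$, and choose $B$ as in (3). Let $\eta\le1/24$ be a power of two equal to a sufficiently small constant multiple of $\epsilon/\Lambda^2$, up to a factor of two.

**Step 1: High layers vanish on $U$.** Take $v=8\alpha\kappa q\Phi$ and $\rho=1/2$. If $\phi_v\not\equiv0$, then (T2) and (3) give
$$\sum_{i\in B}\min\{1,y_i^2/t^2\}\le4(\kappa q\Phi/v+N\zeta)<1/\alpha.$$
No term is truncated, so $|y_j|\le\sqrt\alpha\,\|y_B\|_2\le t$ for all $j\in U$. By (T1), $\phi_v(y_j)\le1/2$, and hence $f(y_j)<2v$. This conclusion also holds if $\phi_v\equiv0$.

Let $\nu_0$ be the largest power of two not exceeding $\eta/m^2$. The layers below $\nu_0\Phi$ contribute at most $\nu_0\Phi$ to each row. It remains to treat the layers $v=\nu\Phi$, where $\nu$ is a power of two with
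$$\nu_0\le\nu\le\min\{1,16\alpha\kappa q\}.\tag{7}$$

**Step 2: Approximating a layer.** Fix $\nu$ as in (7) and a power of two $\rho\in[\eta,1]$. Let $t,\psi$ be a fixed choice from Definition 9 for the pair $(v,\rho)$. By (T2), (3) and (7),
$$\sum_{i\in B}\min\{1,y_i^2/t^2\}\le\frac{\kappa q/\nu+N\zeta}{\rho^2}\le\frac{2\kappa q}{\nu\rho^2}.$$
Lemma 17 gives a vector $\hat y$ described by at most $s=64\alpha J\kappa q/(\nu\rho^2)$ nonzero entries. For $j\in U$, define
$$g_j^{\nu,\rho}=(\psi(\hat y_j)-3\rho)_+,$$
and put $g^{\nu,\rho}=0$ if $\phi_v\equiv0$. By (T1) and (T3),
$$0\le g_j^{\nu,\rho}\le\phi_v(y_j)\le g_j^{\nu,\rho}+6\rho,\qquad g^{\nu,1}=0.\tag{8}$$

**Step 3: Counting the approximations.** Let $\mathcal N(\nu,\rho)$ be the set of vectors $g^{\nu,\rho}$ obtained as $x$ varies over the whole range. There are at most $2m$ choices of $B$ and $(mJ+1)^s$ choices of supports. Let $M=O(\rho^{-1/\theta})$ bound the number of breakpoints. The position of a median relative to a breakpoint $b$ is determined by the signs of the numbers $\langle u_j,z^l\rangle-b$. There are at most $mJM$ such numbers. We can finish the count in either of two ways.

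- *Name the scale.* The power of two $v$ takes at most $2^\ell+O(\Lambda)$ values, and it determines $\psi$. What remains is a sign pattern in at most $s$ variables.
- *Describe the step function.* Treat its breakpoints as $M$ further variables, and list its values on the $2M+1$ intervals and breakpoints. There are at most $(1+1/\rho)^{2M+1}$ lists. What remains is a sign pattern in at most $s+M$ variables.

Put $\mu=\min\{\ell,\rho^{-1/\theta}\}\ge1$. The better of the two counts gives
$$\ln|\mathcal N(\nu,\rho)|=O\bigl((s+\mu)\Lambda\bigr).$$
Since $\rho\le\mu^{-\theta}$ and $\rho\ge\eta$, we have
$$\rho^2\mu\le\mu^{1-2\theta}\le\Gamma_\theta(\ell,\eta)=\widetilde O(\Gamma).$$
Also, $1\le16\alpha\kappa q/\nu$ by (7). Hence there is $E=\widetilde O(\kappa q\Gamma)$, independent of $\nu$ and $\rho$, such that
$$\ln|\mathcal N(\nu,\rho)|+10\Lambda\le\frac{E}{\nu\rho^2}.\tag{9}$$
We choose $C$ in the statement so that $\pi\ge E/\eta^2$.

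**Step 4: Chaining.** For $\rho\le1/2$, let $\Delta=g^{\nu,\rho}-g^{\nu,2\rho}$. By (8), its entries are at most $12\rho$ in absolute value. They vanish unless $f(y_j)>\nu\Phi$, so at most $1/\nu$ of them are nonzero. For a fixed such vector, Bernstein's inequality gives, with probability at least $1-2e^{-u}$,
$$\Bigl|\sum_j(\xi_j/\pi-1)\Delta_j\Bigr|=O\Bigl(\rho\sqrt{\frac u{\nu\pi}}+\frac{\rho u}\pi\Bigr).$$

Take $u=3E/(\nu\rho^2)$. By (9), we may take a union bound over all possible $\Delta$ and all $O(\Lambda^2)$ pairs $(\nu,\rho)$. With probability $1-O(m^{-2})$, all of them satisfy
$$\nu\Bigl|\sum_j(\xi_j/\pi-1)\Delta_j\Bigr|=O\Bigl(\sqrt{E/\pi}+\frac E{\rho\pi}\Bigr)=O(\eta).$$
Put $G_j=\sum_\nu\nu\Phi\,g_j^{\nu,\eta}$. Telescoping over $\rho$ and summing over $\nu$ gives, for all $x$ in the range,
$$\Bigl|\sum_{j\in U}(\xi_j/\pi-1)G_j\Bigr|=O(\Lambda^2\eta\Phi).\tag{10}$$

**Step 5: The remainder.** The powers of two below $f(y_j)$ sum to at most $2f(y_j)$. So (8) implies $0\le f(y_j)-G_j\le\nu_0\Phi+12\eta f(y_j)$. Since $\eta\le1/24$, it follows that
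$$0\le f(y_j)-G_j\le2\nu_0\Phi+24\eta G_j.$$
We have $\sum_jG_j\le\Phi$, and (10) gives $\sum_j\xi_jG_j/\pi=O(\Phi)$. Since $\pi\ge1/m$, both the sum of the remainders and their sampled, reweighted sum are $O(\eta\Phi)$. The total error is therefore $O(\Lambda^2\eta\Phi)$, which is at most $\epsilon F(x)$ by the choice of $\eta$. ∎

### B.4 Proof of Theorem 12

Condition on the conclusions of Theorem 8, and put $\zeta=1/(16\alpha N)$, so that $1/\zeta=\widetilde O(n)$. By Proposition 10, a proper loss is tame with $\kappa=O(1)$.

For a monotone loss of order $p$, Definition 4 implies
$$\kappa_f(Cn)\le C^{p/2}\kappa_f(n)\qquad(C,n\ge1).\tag{11}$$
So such a loss is tame with $\kappa=\widetilde O(\kappa_f(n))$. For monotone losses, and for proper losses with $c=1$, the second tameness parameter is $1$, and $\Gamma_1=1$.

Choose $H=\widetilde O(S/n)$ large enough that Lemma 11 applies to every $U_k$, $k\ge1$, with $q=6T_02^{-k}$ and accuracy $\epsilon/k_{\max}$. Rows of depth zero are kept with weight one. Adding the errors proves correctness.

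The expected number of marked rows is at most $H\sum_j2^{-k(j)}=\widetilde O(S)$. By the Chernoff bound, their number is $\widetilde O(S)$ with high probability. Listing them takes $\widetilde O(\sqrt{mS})$ depth queries, each of cost $\widetilde O(r)$. ∎

## C Proofs of Theorems 14 and 15

### C.1 From size to queries

The following lemma hides a hard instance among zero rows, as Apers and de Wolf (2022) do for graphs. Its proof is an adversary argument in the style of Ambainis (2002).

**Lemma 18.** *Fix a loss with $f(0)=0$, an accuracy and a range. Suppose that $A_0$ has $S\le m$ rows and that every sparsifier of $A_0$ keeps at least half of them. Then finding a nontrivial sparsifier of an $m$-row matrix with probability at least $2/3$ requires $\Omega(\sqrt{mS})$ quantum row queries.*

*Proof.* Form $S$ blocks of $M=\lfloor m/S\rfloor$ positions, so that $SM\ge m/2$. For $z\in[M]^S$, put row $b$ of $A_0$ at position $(b,z_b)$, and let all other rows be zero. Choose $z$ and $b$ uniformly, and obtain $z'$ from $z$ by resampling $z_b$.

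On input $z$, the output contains position $(b,z_b)$ with probability at least $1/3$. This position is uniform and independent of $z'$. We may assume that the output never has more than $m/12$ rows. So on input $z'$, the output contains this position with probability at most $1/6$.

The purified final states therefore have average trace distance at least $1/6$. By concavity,
$$\mathbb E\,|\langle\psi_z|\psi_{z'}\rangle|\le\sqrt{35/36}.$$
Before the first query, this average equals $1$.

Let $\Pi_i$ be the projector onto query position $i$. One query changes the overlap by at most $2\sum_i\|\Pi_i\psi_z\|\,\|\Pi_i\psi_{z'}\|$, where $i$ ranges over $(b,z_b)$ and $(b,z_b')$. For $i=(b,z_b)$,
$$\mathbb E\|\Pi_i\psi_z\|^2\le\frac1S,\qquad\mathbb E\|\Pi_i\psi_{z'}\|^2\le\frac1{SM},$$
and the other position is symmetric. By Cauchy–Schwarz, each query changes the average by at most $4/(S\sqrt M)$. Hence $\Omega(S\sqrt M)=\Omega(\sqrt{mS})$ queries are needed. ∎

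### C.2 Proof of Theorem 14

**Step 1: The loss is proper.** Write $h(y)=|y|^\theta+e(y)$. For $u\in[1,2]$, we have
$$e(2^ou)=2^{o\theta}\bigl(\sqrt{a^2+b}-a\bigr),\qquad a=u^\theta\ge1,\quad b=\delta\operatorname{dist}(u,Z_o)^\theta\in[0,\delta].$$
The partial derivatives of $\sqrt{a^2+b}-a$ in $a$ and $b$ are at most $\delta/2$ and $1/2$ in absolute value. As functions of $u$, the quantities $a$ and $b$ are $\theta$-Hölder with constants $1$ and $\delta$. Thus
$$|e(y)-e(y')|\le\delta|y-y'|^\theta\tag{12}$$
within each interval $[2^o,2^{o+1}]$.

The function $e$ is nonnegative, and it vanishes on $[0,1]$ and at all endpoints of these intervals. If $y,y'\ge0$ lie in different intervals, then both $e(y)$ and $e(y')$ belong to $[0,\delta|y-y'|^\theta]$. Since $e$ is even, (12) holds on all of $\mathbb R$. Consequently,
$$|y|^\theta\le h(y)\le(1+\delta)|y|^\theta,\qquad|h(y)-h(y')|\le(1+\delta)|y-y'|^\theta.$$
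These inequalities give both conditions of Definition 2.

**Step 2: Parameters.** Let $D_0=\epsilon^{-\max\{2,1/\theta\}}$, and let $K$ be the least even integer with $K\ge3\log D_0+6$. Put
$$d=K\lceil\log2D_0\rceil=O(\log^2(1/\epsilon)),\qquad\epsilon_1=480Kd\,\epsilon/\delta.$$
We choose $C$ so that $n\ge d+1$.

If $\epsilon_1>1/8$, then $\epsilon$ is bounded below by a constant and $\Gamma/\epsilon^2=O(1)$. Every sparsifier of the $n\times n$ identity matrix over the range $[1,2]$ keeps all its rows. Padding with zero rows and applying Lemma 18 proves the theorem in this case.

Assume now that $\epsilon_1\le1/8$. If $\theta\ge1/2$, let $P=2$. Otherwise, put $P_0=\min\{\ell,\epsilon_1^{-1/\theta}\}\ge4$ and choose a prime $P\in[P_0/4,P_0/2]$ by Bertrand's postulate. Set
$$D=\bigl\lfloor P^{1-2\theta}/\epsilon_1^2\bigr\rfloor.$$
In both cases,
$$P\le\ell/2,\qquad\max\{P,32\}\le D\le\Gamma/\epsilon^2\le D_0,\qquad D=\widetilde\Omega(\Gamma/\epsilon^2).$$

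**Step 3: The rows and the range.** Choose $u_1,\dots,u_D\in\{0,1\}^d$ such that any $K$ or fewer of them are linearly independent over $\mathbb F_P$. They can be chosen greedily. Indeed, a subspace of dimension at most $K-1$ contains at most $2^{K-1}$ Boolean vectors, so each step excludes at most $(2D_0)^{K-1}<2^d$ candidates.

The hard block has the $D$ rows $(1,u_i)\in\mathbb R^{d+1}$. Let $G=dP$. For $\xi\in\{0,\dots,P-1\}^d$, define
$$j_i=1+\langle u_i,\xi\rangle\in[1,G-1],\qquad t_i=1+j_i/G,\qquad\chi_i=j_i\bmod P.$$
If $\xi$ is uniform, the $\chi_i$ are uniform and $K$-wise independent.

For $T\subseteq\mathbb Z_P$, let $o$ correspond to $(P,d,T)$, and take $x=2^o(1+1/G,\ \xi/G)$. By (4), the loss of row $i$ is exactly
$$4^{o\theta}\bigl(t_i^{2\theta}+\beta\,\mathbf 1[\chi_i\in T]\bigr),\qquad\beta=\delta(2dP)^{-\theta}.\tag{13}$$
Thus $F(x)\in[4^{o\theta}D,\ 5\cdot4^{o\theta}D]$. The $2^P$ values of $o$ are consecutive. So all these test vectors lie in one range, of ratio at most
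$$5\cdot4^{2^P-1}\le2^{2^{P+2}}\le2^{2^\ell}.$$
We use this range.

**Step 4: A sparsifier must balance the bins.** Let $w$ be an $\epsilon$-sparsifier of the block. Put $e_i=w_i-1$, and for $b\in\mathbb Z_P$ let
$$X_b=\sum_ie_i\,\mathbf 1[\chi_i=b].$$
By (13), for every $\xi$ and every $T$,
$$\Bigl|\sum_ie_it_i^{2\theta}+\beta\sum_{b\in T}X_b\Bigr|\le5\epsilon D.$$
Apply this to $T=\{b:X_b>0\}$ and to its complement, and subtract. For every $\xi$, we obtain
$$\sum_b|X_b|\le10\epsilon D/\beta.\tag{14}$$
The choice $T=\emptyset$ also gives $\sum_iw_i\le6D$. Hence $\sum_b|X_b|\le\sum_i|e_i|\le7D$.

**Step 5: Dropping rows unbalances the bins.** Let $Q=\{i:w_i=0\}$, and define
$$Y_b=\sum_{i\in Q}\bigl(1/P-\mathbf 1[\chi_i=b]\bigr).$$
Choose $\xi$ uniformly. By pairwise independence, only the terms with $i=i'$ survive in the following sum:
$$\mathbb E\sum_bX_bY_b=\sum_{i}\sum_{i'\in Q}e_i\Bigl(\frac1P-\Pr[\chi_i=\chi_{i'}]\Bigr)=|Q|\Bigl(1-\frac1P\Bigr)\ge\frac{|Q|}2.\tag{15}$$

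We use the tail bound of Bellare and Rompel (1994). For even $K\ge4$, a sum of $K$-wise independent $[0,1]$-valued variables with mean $\mu$ deviates from $\mu$ by at least $\lambda$ with probability at most $8((K\mu+K^2)/\lambda^2)^{K/2}$.

Here $\mu\le D/P$ and $D/P\ge1$. Taking $\lambda=3K\sqrt{D/P}$ gives $\Pr[|Y_b|>\lambda]\le8\cdot2^{-K}$. We also always have $|Y_b|\le D$. Splitting the expectation in (15) according to whether $\max_b|Y_b|\le\lambda$, and using (14), we get
$$\frac{|Q|}2\le\frac{10\lambda\epsilon D}\beta+7D^2\cdot8P\,2^{-K}.$$
The last term is at most $56D^32^{-K}\le1$. Since $\sqrt{D/P}\le P^{-\theta}/\epsilon_1$, we also have
$$\frac{10\lambda\epsilon}\beta\le\frac{30K(2d)^\theta\epsilon}{\delta\epsilon_1}\le\frac18.$$
Therefore $|Q|\le D/4+2\le D/2$.

**Step 6: Direct sum.** Place $\lfloor n/(d+1)\rfloor$ copies of the block on disjoint sets of coordinates. By testing vectors supported on one copy, we see that every sparsifier keeps at least half of each copy. The total number of rows is $\widetilde\Omega(n\Gamma/\epsilon^2)$, and it is at most $n\Gamma/\epsilon^2\le m$. Padding with zero rows proves item 1, and Lemma 18 proves item 2. ∎

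### C.3 Proof of Theorem 15

Let $\Lambda_0=2p\ln(2n)$ and $n'=n/\Lambda_0$. If $n'<1$, then $n$ and $\kappa_f(n)$ are bounded, and the identity matrix suffices. Otherwise, choose $y>0$ and $1\le\lambda\le\sqrt{n'}$ with
$$G:=\frac{f(\lambda y)}{f(y)}\ge\frac{\lambda^2\kappa_f(n')}2.$$
Put $d=\lceil\lambda^2\Lambda_0\rceil\le n$ and $D=\lceil G/7\rceil\le G\le n^{p/2}$.

There are unit vectors $a_1,\dots,a_D\in\mathbb R^d$ with $|\langle a_i,a_j\rangle|\le1/\lambda$ for all $i\ne j$. Indeed, by Hoeffding's inequality, random vectors in $\{\pm d^{-1/2}\}^d$ fail to have this property with probability at most $D^2e^{-d/(2\lambda^2)}<1$.

At $x=\lambda y\,a_j$, row $j$ has loss $Gf(y)$ and every other row has loss at most $f(y)$. Since $D-1<G/7$,
$$Gf(y)\le F(x)\le\tfrac87Gf(y).$$
So every global $\frac12$-sparsifier has $w_j\le12/7<2$ for all $j$. If some $w_j$ were zero, the sparsified loss at the corresponding $x$ would be at most $2(D-1)f(y)<F(x)/2$, a contradiction. Hence all $D$ rows must be kept.

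Take the direct sum of $\lfloor n/d\rfloor$ copies. Its number of rows is at most $nG/\lambda^2\le n\kappa_f(n)\le m$. By (11), it is at least
$$\frac n{4\lambda^2\Lambda_0}\cdot\frac{\lambda^2\kappa_f(n')}{14}=\widetilde\Omega(n\kappa_f(n)).$$
Padding with zero rows gives the size bound, and Lemma 18 gives the query bound. ∎
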